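# Exact Conditions and a Sharp Order Threshold for the Existence of Penalized Likelihood Estimates of a Mixing Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixing density on a compact interval can be estimated by maximizing the likelihood with a roughness penalty on its logarithm, but the maximum need not be attained. Liu, Levine and Zhu gave a sufficient condition for existence when the second derivative is penalized. In this article, we give a necessary and sufficient condition for every derivative order $m\ge2$ and every smoothing parameter, assuming only that the component density is continuous in the mixing variable. For $m=2$, continuously differentiable components and a nonzero endpoint score, we determine the set of smoothing parameters for which the estimate exists. For normal components with known variance and a true mixing density bounded away from zero, we find a sharp threshold $m_n\sim\log n/\log\log n$ in the order of the penalty. With probability tending to one, the estimate exists for every smoothing parameter if $m\le m_n-\sqrt{m_n}$, and for none if $m\ge m_n+A\sqrt{m_n}$, where $A$ is a constant.

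**Key words:** Mixture model; Mixing density; Nonparametric maximum penalized likelihood estimate; Existence; Gradient function; Total positivity.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be a random sample from the density

$$h_G(y)=\int_a^b f(y|x)\,dG(x),\tag{1.1}$$

where the component density $f$ and the compact interval $[a,b]$ are known. Given observed values $y_1,\dots,y_n$, put $l(G)=n^{-1}\sum_i\log h_G(y_i)$. A maximizer of $l$ over all distributions on $[a,b]$ is a nonparametric maximum likelihood estimate (NPMLE), and it is typically discrete (Laird, 1978; Lindsay, 1983).

To obtain a density instead, let $G_\eta$ have density proportional to $e^\eta$, write $l(\eta)=l(G_\eta)$, and maximize

$$l_p(\eta)=l(\eta)-\lambda J(\eta),\qquad J(\eta)=\int_a^b[\eta^{(m)}(x)]^2\,dx,\tag{1.2}$$

over the Sobolev space $\mathcal H=W^{m,2}[a,b]$. A maximizer is called a nonparametric maximum penalized likelihood estimate (NPMPLE) of order $m$. We ask when there is one.

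### 1.1 Existing results

Roughness penalties for directly observed data go back to Good and Gaskins (1971). Leonard (1978) and Silverman (1982) placed the penalty on the log-density. In that problem the log-likelihood is concave in $\eta$, and a maximizer in the null space of $J$ guarantees a penalized maximizer for every $\lambda>0$ (Silverman, 1982; Gu and Qiu, 1993).

Concavity is lost for mixtures. Liu, Levine and Zhu (2007, 2009) studied (1.2) with $m=2$ and developed a functional EM algorithm for it. Theorem 1 of their 2007 report states that the NPMPLE exists provided that

$$l(\eta^*)>\max\{l(\delta_a),\,l(\delta_b)\}\quad\text{for some linear function }\eta^*,\tag{1.3}$$

where $\delta_x$ is the point mass at $x$. This is the closest earlier result, and we know of no later improvement of it. It does not say what happens when (1.3) fails or when $m\ge3$. Related estimates in which the log-density is expanded in a finite basis or discretized were proposed by Efron (2016) and Madrid-Padilla et al. (2018).

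Two other lines of work bear on our proofs. The first bounds the number of atoms of the NPMLE by counting zeros of its gradient function. Polyanskiy and Wu (2020) obtained $O(\log n)$ atoms for normal components and subgaussian mixing distributions. They raised the question of a $\log n/\log\log n$ bound under a compact support constraint, on which see Han et al. (2026). That scale also arises from moment matching (Wu and Yang, 2020; Ma et al., 2024).

The second concerns the sign of the gradient function. For finite normal mixtures, Balanov and Bendory (2026) showed that at a suboptimal stationary point of the population likelihood it is positive away from the fitted atoms. We need a quantitative form of this property for the sample likelihood with a growing number of atoms, and we prove it by a different method.

### 1.2 Degenerate limits of the penalized likelihood

The penalty vanishes on polynomials of degree less than $m$. A maximizing sequence can therefore diverge along such a polynomial, and its mass then collects where the polynomial is largest. We identify all the resulting limits and show that each can be approached with zero penalty. This gives an exact existence criterion for every $m\ge2$. For $m=2$ it shows that (1.3) is not necessary, and that existence can depend on $\lambda$.

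The harder question is whether the criterion is met by data drawn from the model. For normal components and a mixing density bounded away from zero, we show that with high probability it is met for all $\lambda$ up to an explicit order of the penalty, and for no $\lambda$ slightly beyond that order.

### 1.3 Organization of the paper

Section 2 gives the general criterion, Section 3 treats the second-order penalty, and Section 4 states the threshold for normal deconvolution. Section 5 lists some remaining questions. The theorems are proved in the appendix.

## 2 Existence for Penalties of Any Order

Fix $m\ge2$ and write $f_i(x)=f(y_i|x)$. The following assumption is in force throughout.

**(A1)** Each $f_i$ is continuous and not identically zero on $[a,b]$.

Then $l$ is bounded above and weakly continuous, with values in $[-\infty,\infty)$. When $l(G)>-\infty$, the gradient function of $G$ is

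$$F_G(x)=\frac1n\sum_{i=1}^n\frac{f_i(x)}{h_G(y_i)}-1.\tag{2.1}$$

By Lindsay (1983), $G$ is an NPMLE if and only if $F_G\le0$ on $[a,b]$. In that case $F_G=0$ on the support of $G$. All NPMLEs have the same gradient function.

For a finitely supported $G$, list each interior atom twice and each atom at an endpoint once. We call the entries $z_1,\dots,z_s$ of this list the *nodes* of $G$, and their number $s$ the *index* of $G$. This is twice the index of Karlin and Studden (1966), which Lindsay and Roeder (1993) applied to mixtures. A distribution with infinite support has infinite index. The function

$$\Pi_G(x)=\prod_{j=1}^s|x-z_j|$$

agrees on $[a,b]$ with a polynomial of degree $s$. Define

$$\mathcal B_m=\{G:\ G\text{ has index at most }m-1\},\qquad \beta_m=\max_{G\in\mathcal B_m}l(G).\tag{2.2}$$

The maximum is attained, because the index cannot increase when atoms merge, vanish or reach an endpoint. For example, $\mathcal B_2=\{\delta_a,\delta_b\}$, while $\mathcal B_3$ consists of all point masses and all distributions on $\{a,b\}$.

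Let $\Lambda_m$ be the set of $\lambda>0$ for which an NPMPLE of order $m$ exists.

**Theorem 1.** *Assume (A1).*

*(a) $\lambda\in\Lambda_m$ if and only if $l_p(\eta)\ge\beta_m$ for some $\eta\in\mathcal H$. In particular, $\Lambda_m$ is empty or an interval with left endpoint $0$. If $\lambda\notin\Lambda_m$, then $\sup l_p=\beta_m$, and for every maximizing sequence $\eta_k$ all weak limit points of $G_{\eta_k}$ lie in $\mathcal B_m$.*

*(b) $\Lambda_m$ is nonempty if and only if either every NPMLE has index at least $m$, or $G_q$ is an NPMLE for some polynomial $q$ of degree less than $m$.*

*(c) Suppose that each $f_i\in C^{m-1}[a,b]$, that $\beta_m>-\infty$, and that some maximizer $G$ in (2.2) satisfies*

$$F_G\ge c\,\Pi_G\ \text{ on }[a,b]\quad\text{for some }c>0.\tag{2.3}$$

*Then $l(q)>\beta_m$ for some polynomial $q$ of degree less than $m$, and $\Lambda_m=(0,\infty)$.*

The theorem of Liu, Levine and Zhu follows from part (a) by taking $m=2$ and $\eta=\eta^*$.

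The second alternative in (b) forces the gradient function of the NPMLE to vanish on all of $[a,b]$. This cannot happen for normal components, since $F_G$ is then analytic on the real line and tends to $-1$ at infinity. We obtain the following.

**Corollary 1.** *Suppose that the gradient function of the NPMLE is not identically zero, as is always the case for normal components. Then an NPMPLE of order $m$ exists for some $\lambda>0$ if and only if every NPMLE has index at least $m$.*

Solving one concave problem thus decides, for all $m$ at once, whether the nonconcave problem (1.2) has a solution for some $\lambda$.

The corollary also shows that (1.3) does not extend to $m=3$ by replacing linear functions with quadratic ones. Take normal components, $n=1$ and $y_1\in(a,b)$. A quadratic $\eta$ sharply peaked at $y_1$ has higher likelihood than $\delta_a$ and $\delta_b$. Nevertheless $\Lambda_3$ is empty, because the NPMLE $\delta_{y_1}$ has index two.

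## 3 The Second-Order Penalty

Let $m=2$. If $\beta_2=-\infty$, then $\Lambda_2=(0,\infty)$ by Theorem 1(a), so suppose that $\beta_2$ is finite. Call $e\in\{a,b\}$ a *best endpoint* if $l(\delta_e)=\beta_2$, and write $F_e$ for the gradient function of $\delta_e$.

**Theorem 2.** *Suppose that each $f_i\in C^1[a,b]$, that $\beta_2$ is finite, and that $\sum_i f_i'(e)/f_i(e)\ne0$ at each best endpoint $e$. Then exactly one of the following holds.*

*(i) Some linear function $\eta$ has $l(\eta)\ge\beta_2$. In this case $\Lambda_2=(0,\infty)$.*

*(ii) $F_e\le0$ on $[a,b]$ for some best endpoint $e$. In this case $\Lambda_2=\emptyset$.*

*(iii) Neither of these conditions holds. In this case $\Lambda_2=(0,\lambda^*]$, where*

$$\lambda^*=\max_{\eta\in\mathcal H:\,J(\eta)>0}\frac{l(\eta)-\beta_2}{J(\eta)}\in(0,\infty).\tag{3.1}$$

For normal components, the score assumption holds whenever the sample mean differs from $a$ and $b$. Under the assumptions of the theorem, (1.3) with a weak inequality is necessary and sufficient for existence at *all* $\lambda$. Case (iii) lies outside the reach of (1.3), and it does occur.

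**Example.** Let the components be $N(x,1)$, let $[a,b]=[0,2]$, and let $(y_1,y_2)=(2,-12)$. The best endpoint is $0$, and $F_0(2)>e^2/2-1>0$, so (ii) fails. If $X$ has density proportional to $e^{-cx}$ on $[0,2]$, then

$$\exp\{2[l(-cx)-\beta_2]\}=E e^{2X-X^2/2}\cdot Ee^{-12X-X^2/2}.$$

For $c\ge0$, the density of $X$ is at most $(c+\frac12)e^{-cx}$, and $EX\le\min(1,1/c)\le3/(2c+1)$. Also $e^{2x-x^2/2}\le\min(e^{2x},e^2)\le1+7x$ on $[0,2]$. The product is therefore at most $(c+11)/(c+12)<1$. For $c<0$, $X$ is stochastically larger than a uniform variable on $[0,2]$, and the product is at most $e^2/24<1$. Hence (i) also fails, and the estimate exists exactly for $\lambda$ up to a finite critical value.

## 4 A Sharp Threshold in Normal Deconvolution

Now let $f(\cdot|x)$ be the $N(x,\sigma^2)$ density with $\sigma$ known, and let the sample be drawn from (1.1) with mixing density $g_0$. Put

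$$\kappa=\frac{b-a}{4\sigma},\qquad m_n=\max\{k\ge0:\ k!\le n\kappa^{2k}\}.\tag{4.1}$$

By Stirling's formula, $m_n\sim\log n/\log\log n$.

**Theorem 3.** *Suppose that $g_0\ge M_0>0$ on $[a,b]$. There are constants $A$, depending only on $\kappa$, and $n_0$, depending only on $\kappa$ and $\sigma M_0$, with the following property. For $n\ge n_0$, on an event of probability at least $1-\exp(-\sqrt{m_n})$,*

*(a) $\Lambda_m=(0,\infty)$ for every $m$ with $2\le m\le m_n-\sqrt{m_n}$;*

*(b) $\Lambda_m=\emptyset$ for every $m\ge m_n+A\sqrt{m_n}$.*

No smoothness of $g_0$ is required, and $m_n$ does not depend on $g_0$. Since the event is the same for all $m$ and $\lambda$, both may be chosen from the data. In particular, for each fixed order, the estimate exists for all $\lambda$ simultaneously with probability tending to one.

Part (a) is the main step. Corollary 1 would give existence only for small $\lambda$. To cover all $\lambda$, we verify (2.3) at the best distribution in $\mathcal B_m$ by a quantitative total positivity argument. Part (b) shows that (a) is sharp. It follows from Corollary 1 and a bound on the index of the NPMLE. An order-of-magnitude bound would not locate the threshold, so we prove one centered at $m_n$.

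## 5 Concluding Remarks

Whether (1.2) has a maximizer is decided by a comparison with the discrete distributions of index less than $m$. This also matters for computation. An ascent algorithm, such as the functional EM algorithm, that starts with $l_p(\eta)>\beta_m$ cannot approach a degenerate limit, by Lemma 1 below.

Theorem 3 is asymptotic, and we have not optimized its constants. It leaves undecided a window of $O(\sqrt{m_n})$ orders around $m_n$. We have not treated thresholds for other component densities, unbounded supports, or uniqueness of the maximizer.

## Appendix

Theorem 1 rests on two lemmas. The first refines the compactness argument of Liu et al. (2007). The second is a case of the classical description of the closure of an exponential family (Barndorff-Nielsen, 1978).

**Lemma 1.** *Let $\eta_k\in\mathcal H$ with $J(\eta_k)$ bounded. Along a subsequence, and after adding constants to the $\eta_k$, one of the following holds:*

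*(i) $\eta_k\to\eta\in\mathcal H$ uniformly, and $J(\eta)\le\liminf J(\eta_k)$;*

*(ii) $G_{\eta_k}$ converges weakly to an element of $\mathcal B_m$.*

*Proof.* Write $\eta_k=p_k+\xi_k$, where $p_k$ is the Taylor polynomial of degree $m-1$ at $a$. Add a constant so that $\max p_k=0$. The remainders $\xi_k$ are bounded in $\mathcal H$, so along a subsequence they converge weakly in $\mathcal H$ and uniformly. If $t_k=\|p_k\|_\infty$ has a bounded subsequence, (i) follows from the weak lower semicontinuity of $J$.

Otherwise we may assume that $t_k\to\infty$, that $p_k/t_k\to p$ and that $G_{\eta_k}\to G$. Here $p$ is a nonzero polynomial of degree less than $m$ with $\max p=0$. Fix $\delta>0$. For large $k$ we have $p_k\le-3\delta t_k$ on $\{p<-4\delta\}$, and $p_k\ge-2\delta t_k$ on $\{p>-\delta\}$, which has positive length. Hence $G_{\eta_k}\{p<-4\delta\}=O(e^{-\delta t_k})$, and $G$ is carried by the zeros of $p$. Interior zeros of $p$ have even multiplicity, so $G\in\mathcal B_m$. □

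**Lemma 2.** *Let $G\in\mathcal B_m$, let $U$ be the uniform distribution on $[a,b]$, and let $0<t<1$. There is a polynomial $q_t$ of degree less than $m$ such that $G_{q_t}$ and $(1-t)G+tU$ have the same moments of orders less than $m$. Moreover, $G_{q_t}\to G$ weakly as $t\to0$.*

*Proof.* On polynomials of degree less than $m$, consider

$$\Phi(q)=(1-t)\int q\,dG+t\int q\,dU-\log\int_a^b e^q.$$

Adding a constant to $q$ does not change $\Phi$, so take $\max q=0$. By equivalence of norms, the first two terms sum to at most $-ct\|q\|_\infty$ for some $c>0$. The Lipschitz constant of $q$ is at most a fixed multiple of $\|q\|_\infty$, so $\int e^q\ge c'/(1+\|q\|_\infty)$ for some $c'>0$. Thus $\Phi(q)\to-\infty$ as $\|q\|_\infty\to\infty$, and $\Phi$ has a maximizer $q_t$. Its first-order conditions are the stated moment equations.

A weak limit point $G'$ of $G_{q_t}$ as $t\to0$ has the same moments of orders less than $m$ as $G$. In particular $\int\Pi_G\,dG'=0$, so $G'$ is carried by the atoms of $G$. There are fewer than $m$ of these, and Lagrange interpolation gives $G'=G$. □

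### Proof of Theorem 1

(a) Let $S=\sup l_p$, which is finite. Since $J(q_t)=0$, Lemma 2 gives $S\ge\beta_m$. A maximizer therefore satisfies $l_p\ge\beta_m$.

Suppose that there is no maximizer, and let $\eta_k$ be a maximizing sequence. Then $J(\eta_k)$ is bounded, because $l$ is bounded above. Case (i) of Lemma 1 would produce a maximizer, so every subsequence has a further subsequence in case (ii). Hence all limit points of $G_{\eta_k}$ lie in $\mathcal B_m$, and $S\le\limsup l(\eta_k)\le\beta_m$. Thus $S=\beta_m$. As $S$ is not attained, $l_p(\eta)<\beta_m$ for every $\eta$.

(b) Let $\hat l$ be the maximum of $l$ over all distributions. Every NPMLE has index at least $m$ exactly when $\beta_m<\hat l$. The distributions $G_\eta$ are weakly dense, so in that case some $\eta$ has $l(\eta)>\beta_m$. By (a), all small $\lambda$ then belong to $\Lambda_m$. If instead $\beta_m=\hat l$, then $l_p(\eta)\ge\beta_m$ holds exactly when $l(\eta)=\hat l$ and $J(\eta)=0$.

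(c) Let $s\le m-1$ be the index of $G$. Let $r_i$ be the Hermite interpolant of $f_i$ at the nodes of $G$, of degree less than $s$. Then $|f_i-r_i|\le K\Pi_G$ for some constant $K$. With $q_t$ as in Lemma 2,

$$\int\Pi_G\,dG_{q_t}=t\int\Pi_G\,dU,\qquad\int r_i\,d(G_{q_t}-G)=t\int r_i\,d(U-G).$$

It follows that $\epsilon_i=h_{G_{q_t}}(y_i)/h_G(y_i)-1=O(t)$. By (2.3),

$$l(q_t)-\beta_m=\frac1n\sum_i\log(1+\epsilon_i)=\int F_G\,dG_{q_t}+O(t^2)\ge ct\int\Pi_G\,dU+O(t^2).$$

This is positive for small $t$. Since $J(q_t)=0$, part (a) applies for every $\lambda$. □

### Proof of Theorem 2

In case (i), Theorem 1(a) gives $\Lambda_2=(0,\infty)$. In case (ii), $\delta_e$ is an NPMLE of index one. Its gradient function is not identically zero because $F_e'(e)\ne0$, so $\Lambda_2=\emptyset$ by Corollary 1. These two cases are therefore exclusive.

In case (iii), neither endpoint mass is an NPMLE, so $\Lambda_2\ne\emptyset$ by Theorem 1(b). Put $\lambda^*=\sup\Lambda_2\le\infty$ and take $0<\lambda_k\uparrow\lambda^*$ with $\lambda_k<\lambda^*$. Choose $\eta_k$ with

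$$l(\eta_k)-\lambda_kJ(\eta_k)\ge\beta_2.\tag{a-1}$$

Then $J(\eta_k)=O(1/\lambda_k)$, and Lemma 1 applies.

We first exclude case (ii) of that lemma. By (a-1), the limit would be the mass at a best endpoint, which by symmetry we take to be $a$. Since $J(\eta_k)$ is bounded, $\eta_k'=-c_k+O(1)$ uniformly for some constants $c_k$. Convergence to $\delta_a$ forces $c_k\to\infty$.

If $X\sim G_{\eta_k}$, the density of $c_k(X-a)$ is proportional to $\exp\{\eta_k(a+t/c_k)-\eta_k(a)\}$ on $[0,c_k(b-a)]$. This expression tends to $e^{-t}$ and is at most $e^{-t/2}$ for large $k$. By dominated convergence, $c_k\int[f_i-f_i(a)]\,dG_{\eta_k}\to f_i'(a)$. Therefore

$$c_k[l(\eta_k)-\beta_2]\to\frac1n\sum_i\frac{f_i'(a)}{f_i(a)}.\tag{a-2}$$

The limit is nonnegative by (a-1), and so positive by assumption. But (a-2) also holds with $\eta_k$ replaced by the linear function $-c_kx$. That function then has likelihood above $\beta_2$ for large $k$, which is impossible in case (iii).

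Hence a subsequence converges uniformly to some $\eta\in\mathcal H$. If $\lambda^*=\infty$, then $J(\eta)=0$ and $l(\eta)\ge\beta_2$, which is again impossible. So $\lambda^*$ is finite and $l(\eta)-\lambda^*J(\eta)\ge\beta_2$. Theorem 1(a) now gives $\lambda^*\in\Lambda_2$ and (3.1). □

### Preliminaries for Theorem 3

An affine change of variable multiplies $J$ by a positive constant. We may therefore take $\sigma=1$ and $[a,b]=[-R,R]$, with $R=2\kappa$. Put

$$\tau=\sqrt{m_n},\qquad w_k=\kappa^k\sqrt{n/k!}.$$

Then $w_{m_n}\ge1>w_{m_n+1}$ and $w_{k+1}/w_k=\kappa/\sqrt{k+1}$. We assume that $n$ is large. The letter $C$ denotes constants that depend only on $R$ and may change from line to line. Fixed powers of $m_n$ are absorbed into $e^{C\tau}$.

Let $G_0$ be the true mixing distribution and $h_0=h_{G_0}$. Write $\mathbb P_n$ for the sample average, $\mathbb P_0$ for expectation under $h_0$, and $\nu_n=\mathbb P_n-\mathbb P_0$. Let $\phi$ be the standard normal density and $\phi_x(y)=\phi(y-x)$. Let $H_k$ be the monic Hermite polynomials, so that $\partial_x^k\phi_x(y)=H_k(y-x)\phi_x(y)$.

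For a polynomial $p$, let $\tilde p$ be the polynomial with $\int\tilde p\,\phi_x=p(x)$ for all $x$. This is the usual unbiased estimator of $p(x)$; see Wu and Yang (2020). Since $\int H_k(y-x)\phi_t(y)\,dy=(t-x)^k$, Taylor's formula and orthogonality give

$$\tilde p\,\phi_x=\sum_k\frac{p^{(k)}(x)}{k!}\,\partial_x^k\phi_x,\qquad\int\tilde p^2\phi_x=\sum_k\frac{p^{(k)}(x)^2}{k!}.\tag{a-3}$$

If $p$ is monic of degree $j$ with all zeros in $[-R,R]$, then

$$\frac{|p^{(j-i)}(x)|}{(j-i)!}\le\binom ji(2R)^i,\qquad|x|\le R.\tag{a-4}$$

We shall also use the elementary bound

$$\sum_{i=0}^j\binom ji\frac{u^{2i}}{i!}\le\sum_{i\ge0}\frac{(u\sqrt j)^{2i}}{(i!)^2}\le e^{2u\sqrt j},\qquad u\ge0.\tag{a-5}$$

**Lemma 3.** *There is an event $E_n$ of probability at least $1-2e^{-2\tau}$ such that the following hold for all distributions $G$ on $[-R,R]$, all $|x|\le R$ and all $0\le k\le2m_n$.*

*(i) If $p$ is monic of degree $k$ with all zeros in $[-R,R]$, then $\int\tilde p^2h_G\le k!\,e^{C\tau}$.*

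*(ii) $\int e^{|y|}(\partial_x^k\phi_x)^2/h_G\,dy\le k!\,e^{C\tau}$.*

*(iii) On $E_n$, $|\nu_n(\partial_x^k\phi_x/h_G)|\le e^{C\tau}\sqrt{k!/n}$.*

*Proof.* By (a-3), (a-4) and (a-5), $\int\tilde p^2\phi_x\le k!\,e^{4R\sqrt k}$, which gives (i). The same calculation with $p(x)=x^k$, for which $\tilde p=H_k$, shows that for $c\ge0$

$$\int H_k^2\,e^{c|y|}\phi\le2e^{c^2/2}\int H_k^2\,\phi_c\le2\,k!\,e^{c^2/2+2c\sqrt k}.\tag{a-6}$$

The ratio $\rho=\phi_x/h_G$ satisfies $\rho(y)\le e^{2R|y|+R^2/2}$. Also $|\rho'|\le2R\rho$, because $\rho'/\rho$ is $x$ minus a posterior mean under $G$. The integrand in (ii) is $e^{|y|}H_k(y-x)^2\rho\,\phi_x$, so (ii) follows from (a-6).

For (iii), let $\Delta_n$ be the empirical distribution function minus the true one, and put

$$\gamma(y)=e^{-y^2/2+(R+1)|y|},\qquad W^2=n\int\Delta_n^2/\gamma.$$

We have $nE\Delta_n(y)^2\le P(|Y_1|\ge|y|)\le e^{-y^2/2+R|y|}$, and so $EW^2\le2$. The event $E_n=\{W\le e^\tau\}$ therefore has the stated probability.

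Let $\psi(y)=H_k(y-x)\rho(y)$. Integration by parts and the Cauchy–Schwarz inequality give

$$|\nu_n\psi|=\Big|\int\psi'\Delta_n\Big|\le\frac W{\sqrt n}\Big(\int(\psi')^2\gamma\Big)^{1/2}.$$

Here $|\psi'|\le\{k|H_{k-1}(y-x)|+2R|H_k(y-x)|\}\rho$ and $\rho^2\gamma\le Ce^{C|y|}\phi_x$. By (a-6), the last integral is at most $k!\,e^{C\tau}$. □

Next fix a distribution $G$ of index $s\le m_n$ with nodes $z_1,\dots,z_s$, and put $h=h_G$. We work in the Hilbert space with inner product $\langle u,v\rangle=\int uv/h$.

For $|x|\le R$, set $z_{s+1}=x$. For $0\le k\le s$, let $u_k$ be the divided difference of $z\mapsto\phi_z$ at $z_1,\dots,z_{k+1}$. Only $u_s=u_s^x$ depends on $x$. Let $V$ be the span of $u_0,\dots,u_{s-1}$, and let $v_x$ be the component of $u_s^x$ orthogonal to $V$.

**Lemma 4.** *For all $x,t\in[-R,R]$:*

*(i) $\|v_x\|\ge e^{-C\tau}/\sqrt{s!}$, and on $E_n$, $|\nu_n(v_x/h)|\le e^{C\tau}\|v_x\|/\sqrt n$;*

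*(ii) $\langle v_x,v_t\rangle\ge e^{-C\tau}\|v_x\|^2$.*

*Proof.* By the Hermite–Genocchi formula, $k!\,u_k$ is an average of the functions $\partial_z^k\phi_z$ over $z\in[-R,R]$. Lemma 3 then gives

$$\|e^{|y|/2}u_k\|\le\frac{e^{C\tau}}{\sqrt{k!}},\qquad|\nu_n(u_k/h)|\le\frac{e^{C\tau}}{\sqrt{n\,k!}}\ \text{ on }E_n.$$

Put $\omega_j(z)=\prod_{i\le j}(z-z_i)$ for $0\le j\le s$. The integral $\int\tilde\omega_ju_k$ is the divided difference of $\omega_j$ at $z_1,\dots,z_{k+1}$. It equals one if $j=k$ and zero otherwise. Thus the $u_k$ are linearly independent, and for $v=\sum_{k\le s}c_ku_k$, Lemma 3(i) gives

$$|c_k|=\Big|\int\tilde\omega_kv\Big|\le e^{C\tau}\sqrt{k!}\,\|v\|.\tag{a-7}$$

Summing over $k$, we obtain

$$\|e^{|y|/2}v\|\le e^{C\tau}\|v\|,\qquad|\nu_n(v/h)|\le e^{C\tau}\|v\|/\sqrt n\ \text{ on }E_n.\tag{a-8}$$

For $v=v_x$ we have $c_s=1$, so (i) follows from (a-7) and (a-8).

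To prove (ii), let $\zeta\in\mathbb R^{s+1}$. Let $D_x(\zeta)$ be the determinant of the matrix $[u_k(\zeta_i)]$, with last column formed from $u_s^x$. The determinant of the inner products between $(u_0,\dots,u_{s-1},u_s^x)$ and $(u_0,\dots,u_{s-1},u_s^t)$ equals $\Gamma\langle v_x,v_t\rangle$, where $\Gamma>0$ is the Gram determinant of $u_0,\dots,u_{s-1}$. By the identity of Andréief (1886), it also equals

$$\frac1{(s+1)!}\int D_x(\zeta)D_t(\zeta)\prod_i\frac{d\zeta_i}{h(\zeta_i)}.\tag{a-9}$$

Let $\Delta$ denote the Vandermonde product. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that

$$\det[e^{\zeta_iz_j}]=c_s\,\Delta(\zeta)\Delta(z)\int\exp\Big(\sum_{i,j}\zeta_iz_j|Q_{ij}|^2\Big)dQ,$$

where $c_s>0$ and $dQ$ is Haar probability measure on the unitary matrices of order $s+1$. For distinct $z_j$ we have $D_x(\zeta)=\det[\phi(\zeta_i-z_j)]/\Delta(z)$. Hence

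$$D_x(\zeta)=c_s\,\Delta(\zeta)\prod_i\phi(\zeta_i)\prod_je^{-z_j^2/2}\int\exp\Big(\sum_{i,j}\zeta_iz_j|Q_{ij}|^2\Big)dQ.$$

By continuity, this also holds for repeated nodes.

Put $T=\max_i|\zeta_i|$. Since $\sum_i|Q_{i,s+1}|^2=1$, replacing $z_{s+1}=x$ by $t$ changes the exponent in the integral by at most $2RT$. Therefore $D_xD_t\ge e^{-R^2/2-2RT}D_x^2$.

Let $\pi$ be the probability measure with density proportional to $D_x(\zeta)^2/\prod_ih(\zeta_i)$. Dividing (a-9) by its value at $t=x$ and applying Jensen's inequality, we get

$$\frac{\langle v_x,v_t\rangle}{\|v_x\|^2}\ge e^{-R^2/2}E_\pi e^{-2RT}\ge e^{-R^2/2}\big(E_\pi e^T\big)^{-2R}.\tag{a-10}$$

Finally, let $e_0,\dots,e_s$ be an orthonormal basis of the span of $u_0,\dots,u_s^x$. Then $D_x$ is a constant multiple of $\det[e_k(\zeta_i)]$. Expanding this determinant shows that each $\zeta_i$ has density $(s+1)^{-1}\sum_ke_k^2/h$ under $\pi$. By (a-8),

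$$E_\pi e^T\le\sum_iE_\pi e^{|\zeta_i|}=\sum_k\|e^{|y|/2}e_k\|^2\le e^{C\tau}.$$

Together with (a-10), this proves (ii). □

### Proof of Theorem 3(a)

Work on $E_n$. Let $2\le m\le m_n-\tau$, and let $G$ maximize $l$ over $\mathcal B_m$. Let $s$ be its index, and use the notation of Lemma 4.

Small changes in the weights and in the interior atoms keep $G$ in $\mathcal B_m$. Hence $F_G$ vanishes at every atom, and $F_G'$ vanishes at every interior atom.

Define $L(u)=\mathbb P_n(u/h)-\int u$, so that $F_G(x)=L(\phi_x)$. For $k<s$, $L(u_k)$ is a divided difference of $F_G$ at nodes of $G$, and so it is zero. Thus $L$ vanishes on $V$. Newton's interpolation formula gives

$$\phi_x-\omega_s(x)v_x\in V,\qquad|x|\le R.$$

Three facts follow:

- $F_G(x)=\omega_s(x)L(v_x)$.
- $\langle v_x,\phi_t\rangle=\omega_s(t)\langle v_x,v_t\rangle$.
- $\phi_z\in V$ for each atom $z$ of $G$. Hence $h\in V$ and $\int v_x=\langle v_x,h\rangle=0$.

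Since $\mathbb P_0(v_x/h)=\int\langle v_x,\phi_t\rangle g_0(t)\,dt$, we obtain

$$F_G(x)=\omega_s(x)\Big\{\int_{-R}^R\omega_s(t)\langle v_x,v_t\rangle g_0(t)\,dt+\nu_n(v_x/h)\Big\}.\tag{a-11}$$

The polynomial $\omega_s$ has constant sign on $[-R,R]$, and $|\omega_s|=\Pi_G$. By the Korkin–Zolotarev theorem, every monic polynomial of degree $s$ has $L_1[-R,R]$ norm at least $4\kappa^{s+1}$ (DeVore and Lorentz, 1993, Chapter 3). Inserting this bound and Lemma 4 into (a-11) gives

$$F_G(x)\ge\Pi_G(x)\frac{\|v_x\|}{\sqrt n}\Big\{4\kappa M_0\,e^{-C\tau}w_s-e^{C\tau}\Big\}.\tag{a-12}$$

Put $s_1=\lfloor m_n-\tau\rfloor$, so that $s\le s_1$. The sequence $w_k$ is log-concave, and hence $w_s\ge\min(w_0,w_{s_1})$. Here $w_0=\sqrt n$, and

$$w_{s_1}\ge w_{m_n}(\sqrt{s_1}/\kappa)^{m_n-s_1}\ge(\tau/2\kappa)^\tau.$$

Both quantities exceed $e^{K\tau}$ for any fixed $K$ once $n$ is large. The expression in braces in (a-12) is therefore positive for $n\ge n_0$, uniformly in $m$ and $G$. By Lemma 4(i), $\|v_x\|$ is bounded away from zero in $x$. Thus (2.3) holds, and Theorem 1(c) gives $\Lambda_m=(0,\infty)$. □

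### Proof of Theorem 3(b)

Let $\hat G$ be any NPMLE, and put $\hat h=h_{\hat G}$ and $F=F_{\hat G}$. Steps 1 and 2 take place on $E_n$.

*Step 1: the derivatives of $F$ are small.* Put $N(x)=\nu_n(\phi_x/\hat h)$ and $\chi^2=\int(h_0-\hat h)^2/\hat h$. The latter is finite because $h_0/\hat h\le e^{2R|y|+R^2/2}$. We have

$$F(x)=N(x)+\int\phi_x\,\frac{h_0-\hat h}{\hat h}.\tag{a-13}$$

Integrate this against $G_0-\hat G$. Since $F\le0$ and $\int F\,d\hat G=0$, we find that $\chi^2\le|\int N\,d(G_0-\hat G)|$.

For $k\le K=2m_n$, Lemma 3(i) gives

$$\Big|\int x^k\,d(G_0-\hat G)\Big|=\Big|\int H_k\,(h_0-\hat h)\Big|\le\chi\,e^{C\tau}\sqrt{k!}.$$

Expand $N$ at zero with a remainder of order $K$, and bound its derivatives by Lemma 3(iii). This yields

$$\chi^2\le e^{C\tau}\Big\{\frac\chi{\sqrt n}+\frac{R^K}{\sqrt{n\,K!}}\Big\}.$$

Because $K!=n^{2+o(1)}$ and $R^K=n^{o(1)}$, the second term in braces is at most $1/n$. Hence $\chi\le e^{C\tau}/\sqrt n$. Differentiating (a-13) and using Lemma 3(ii) and (iii), we conclude that

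$$\sup_{|x|\le R}|F^{(k)}(x)|\le e^{C\tau}\sqrt{k!/n},\qquad k\le2m_n.\tag{a-14}$$

*Step 2: a large index forces a fixed sample moment to be unusually accurate.* Put

$$j=m_n+1+\lceil\tau\rceil,\qquad r=\lceil B\tau\rceil,\qquad s=j+r,$$

where $B$ is chosen below. For large $n$ we have $s\le2m_n$ and $w_j\le(\kappa/\tau)^\tau\le e^{-2\tau}$.

Let $p$ be the monic Chebyshev polynomial of degree $j$ on $[-R,R]$, so that $|p|\le2\kappa^j$ there. By (a-3),

$$\sum_{k=0}^j\frac{p^{(k)}(x)}{k!}F^{(k)}(x)=\mathbb P_n(\tilde p\,\phi_x/\hat h)-p(x).$$

Integrating against $\hat G$ and using $\mathbb P_0\tilde p=\int p\,dG_0$, we obtain

$$\nu_n\tilde p=\int p\,d(\hat G-G_0)+\int\sum_{k=0}^j\frac{p^{(k)}F^{(k)}}{k!}\,d\hat G.\tag{a-15}$$

Suppose that $\hat G$ has index at least $s$. Its interior support points are local maxima of $F$, so $F$ has at least $s$ zeros in $[-R,R]$, counted with multiplicity. By Rolle's theorem, $F^{(k)}$ has at least $s-k$ zeros. The remainder formula for interpolation then gives

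$$|F^{(k)}(x)|\le\frac{(2R)^{s-k}}{(s-k)!}\sup_{[-R,R]}|F^{(s)}|,\qquad|x|\le R.$$

By (a-4), (a-5) and the inequality $(r+i)!\ge r!\,i!$, the sum in (a-15) is bounded in absolute value by

$$\sum_{i=0}^j\binom ji\frac{(2R)^{r+2i}}{(r+i)!}\sup|F^{(s)}|\le\frac{(2R)^r}{r!}\,e^{4R\sqrt j}\sup|F^{(s)}|.$$

Now apply (a-14), together with $s!/j!\le(2\tau^2)^r$ and $r!\ge(r/e)^r$. We get

$$\sqrt{n/j!}\;|\nu_n\tilde p|\le4w_j+e^{C_1\tau}\Big(\frac{2\sqrt2\,eR\,\tau}{r}\Big)^r,$$

where $C_1$ depends on $R$ but not on $B$. Choose $B=\max(21R,\,C_1+2)$. Since $2\sqrt2\,e^2<21$, the last term is at most $e^{C_1\tau-r}\le e^{-2\tau}$. Thus

$$|\nu_n\tilde p|\le5e^{-2\tau}\sqrt{j!/n}.\tag{a-16}$$

*Step 3: (a-16) is unlikely.* The polynomial $\tilde p$ does not depend on the data. By (a-3), its variance under each $\phi_x$ is at least $j!$, so its variance under $h_0$ is at least $j!$.

A polynomial of degree $j$ in a normal variable has $L_3$ norm at most $2^{j/2}$ times its $L_2$ norm (Janson, 1997, Theorem 5.10). With Lemma 3(i), this gives

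$$\mathbb P_0|\tilde p-\mathbb P_0\tilde p|^3\le e^{Cj}(j!)^{3/2}=n^{o(1)}(j!)^{3/2}.$$

By the Berry–Esseen theorem, (a-16) has probability at most $5e^{-2\tau}+n^{-1/2+o(1)}$. This is at most $6e^{-2\tau}$ for large $n$.

Consider the event on which $E_n$ occurs and (a-16) fails. Its probability is at least $1-8e^{-2\tau}\ge1-e^{-\tau}$ for large $n$. On this event part (a) holds, and every NPMLE has index less than $s\le m_n+(B+4)\tau$. Corollary 1 gives part (b) with $A=B+4$. □
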